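# Strong convergence of discrete Young measures in scalar non-convex variational problems, and its dependence on the mesh

Claude

*Autonomous unpublished manuscript*

**Summary.** Finite element approximations of relaxed variational problems yield Young measures that converge weakly\*. We ask whether they converge strongly, volume fractions included, without stabilisation and without regularity assumptions on the solution. We treat scalar problems in any dimension $n\ge2$, with an $x$-independent gradient energy, a uniformly convex lower-order term and smooth data on a convex polyhedral domain. On quasi-uniform meshes in general position, which arise from any quasi-uniform meshes by a small displacement of the nodes, gradients and Young measures converge strongly outside an explicit exceptional set. This set is empty for the double-well energy. For generic data it is a null set for every semialgebraic energy satisfying our growth and smoothness conditions. Some condition on the mesh is necessary: strong convergence fails on chevron meshes for a double-well problem with a polynomial solution.

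*Mathematics Subject Classification:* 65K10, 65N12, 65N30, 49J45

## 1. Introduction

A non-convex variational problem is in general solved only by a Young measure, which tells at each point which phases are mixed there and in what proportions. The scheme of Carstensen and Roubíček [CR] computes such a measure on every element of a triangulation, and they show that its weak\* cluster points solve the relaxed problem. Weak\* convergence concerns local averages only. This paper asks whether the computed measures themselves converge, and shows that in more than one dimension the answer depends on the geometry of the mesh.

We consider the problem

$$
\text{(P)}\qquad \text{minimise } \int_\Omega F(\nabla u)+G(x,u)\,dx \quad\text{subject to } u\in W^{1,p}(\Omega),\ u=u_D \text{ on }\partial\Omega .
$$

The following assumptions hold throughout. The domain $\Omega\subset\mathbb R^n$, $n\ge2$, is bounded, convex and polyhedral, $2\le p<\infty$, and $u_D\in W^{2,\infty}(\mathbb R^n)$. The function $F$ is continuous, its convex envelope $W:=F^{**}$ belongs to $C^{1,1}_{\rm loc}(\mathbb R^n)$, and for some $c,C>0$

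$$
c|s|^p-C\le F(s)\le C(1+|s|^p), \tag{1.1}
$$

$$
|D^2W(s)|\le C(1+|s|)^{p-2}\ \text{ for a.a. } s,\qquad D^2W(s)s\cdot s\ge c|s|^p\ \text{ for a.a. } |s|\ge C. \tag{1.2}
$$

The function $G$ is continuous, $b:=\partial_uG$ belongs to $C^1(\bar\Omega\times\mathbb R)$, and

$$
c\le\partial_ub\le C,\qquad |\nabla_xb|\le C. \tag{1.3}
$$

We define $g\in C^1(\bar\Omega)$ by $b(x,g(x))=0$. The model case is $G(x,u)=(u-g(x))^2$. The usual benchmark energies satisfy (1.1)–(1.2):

$$
\begin{aligned}
F_1(s)&=|s-a|^2|s+a|^2,\ \ |a|=1, & W(s)&=(|s|^2-1)_+^2+4\big(|s|^2-(a\cdot s)^2\big),\\
F_2(s)&=(|s|^2-1)^2, & W(s)&=(|s|^2-1)_+^2,\\
F_3(s)&=\min_{1\le j\le N}|s-a_j|^2, & W(s)&=\operatorname{dist}(s,\operatorname{conv}\{a_j\})^2 .
\end{aligned}
$$

Our main result, Theorem 1, concerns quasi-uniform meshes *in general position*. In the plane this means that, away from the boundary, two edges with a common node are never nearly collinear. On such meshes the discrete gradients and Young measures converge strongly, except possibly where $\nabla u$ lies in a set $Z$ that depends only on $F$. The set $Z$ is empty for $F_1$ and $F_2$. If $F$ is semialgebraic, or if its coexisting phases are non-degenerate, then the exceptional part of $\Omega$ is a null set for generic $G$ (Corollary 1). Theorem 2 shows that the conclusion fails for $F_1$ on a standard structured mesh.

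For $n=1$, strong convergence was proved by Nicolaides and Walkington [NW]. For $n\ge2$ the known results concern the displacement, the stress and the support of the Young measure [CP, B], or all components of the gradient but one [CD]; see [CT] for higher-order methods. The missing component is the one that determines the volume fractions. Its strong convergence was not expected for the plain method, and it was obtained in [BCPP, BC] by adding a stabilisation term, for solutions smoother than $H^{3/2}$. That assumption excludes the kinks typical of these problems. To our knowledge, neither strong convergence of the plain method in the microstructure zone nor a counterexample has been available for $n\ge2$.

The idea is as follows. An oscillation of the discrete gradient of size one and wavelength $\ell$ costs about $\ell^2$ in the lower-order term. On a mesh of size $h$ in general position it cannot remain in a lower-dimensional flat piece of $W$, and so it costs a further $(h/\ell)^2$. The sum is at least $2h$, whereas the energy error turns out to be $o(h)$. The cost of a misaligned mesh is familiar from locking [BS] and from lower bounds for microstructure energies [L]. Here it works in our favour. Flat pieces of full dimension need a separate argument.

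## 2. Young measures and discrete relaxed problems

We write $\|\cdot\|$ for the $L^2(\Omega)$ norm and $\lesssim$ for inequalities up to constants independent of the discretisation and regularisation parameters.

The relaxed problem (RP) is to minimise

$$
\bar\Phi(v,\mu):=\int_\Omega\Big[\int_{\mathbb R^n}F(s)\,\mu_x(ds)+G(x,v)\Big]dx
$$

over $v\in u_D+W_0^{1,p}(\Omega)$ and $L^p$-Young measures $\mu$ such that $\mu_x$ has mean $\nabla v(x)$. We recall the standard description of its solutions, cf. [R]. For $\lambda\in\mathbb R^n$, the Hamiltonian $\mathcal H_\lambda(s):=\lambda\cdot s-F(s)$ defines the *face*

$$
K(\lambda):=\operatorname{conv}\operatorname{Argmax}\mathcal H_\lambda=\partial F^*(\lambda)=\{s;\ DW(s)=\lambda\}.
$$

Let $\mathcal Y(s)$ be the set of probability measures with mean $s$ that are supported in $\operatorname{Argmax}\mathcal H_{DW(s)}$. It is a singleton if these maximisers are affinely independent. A pair $(u,\nu)$ solves (RP) if and only if $u$ is the unique minimiser of

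$$
E(v):=\int_\Omega W(\nabla v)+G(x,v)\,dx
$$

in $u_D+W^{1,p}_0(\Omega)$ and $\nu_x\in\mathcal Y(\nabla u(x))$ a.e. The multiplier, or stress, $\sigma:=DW(\nabla u)$ satisfies

$$
\operatorname{div}\sigma=b(\cdot,u). \tag{2.1}
$$

Let $\{\mathcal T_h\}$, $h\to0$, be conforming simplicial triangulations of $\Omega$. They are always *quasi-uniform*: each element has diameter at most $h$ and contains a ball of radius $ch$. Let $U_h$ be the space of continuous element-wise affine functions, $I_h$ the nodal interpolation, and $U_h^D:=\{v\in U_h;\ v=I_hu_D\text{ on }\partial\Omega\}$.

Problem $(\mathrm{RP}_h)$ minimises $\bar\Phi(v,\mu)$ over $v\in U_h^D$ and element-wise constant $\mu$ with mean $\nabla v$. Its solutions $(u_h,\nu^h)$ consist of the unique minimiser $u_h$ of $E$ in $U_h^D$ and of measures $\nu^h_x\in\mathcal Y(\nabla u_h(x))$. We put $\sigma_h:=DW(\nabla u_h)$.

The fully discrete problem $(\mathrm{RP}_{h,\delta})$ requires in addition that all atoms lie in $\delta\mathbb Z^n$. This is the scheme of [CR] with a sufficiently large box of atoms. For this problem only, we also assume

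$$
D^2F\le C(1+|s|)^{p-2}\,\mathrm{Id}\quad\text{in the sense of distributions}, \tag{2.2}
$$

which holds for $F_1$, $F_2$ and $F_3$.

With $W(s|t):=W(s)-W(t)-DW(t)\cdot(s-t)$, define the energy error

$$
\mathcal E(v):=\int_\Omega W(\nabla v|\nabla u)+G(x,v)-G(x,u)-b(x,u)(v-u)\,dx .
$$

The part involving $G$ is comparable to $\|v-u\|^2$. By (2.1), the difference $\mathcal E(v)-E(v)$ depends only on the trace of $v$. Hence $u_h$ minimises $\mathcal E$ in $U_h^D$, and $\mathcal E(v)=E(v)-E(u)$ if $v$ has trace $u_D$.

We shall use the convexity control known from [CP],

$$
|DW(s)-DW(t)|^2\lesssim(1+|s|+|t|)^{p-2}\,W(s|t). \tag{2.3}
$$

To verify it, let $M>0$ bound $D^2W$ on the ball of radius $2(|s|+|t|)$. The point $z:=s-(DW(s)-DW(t))/M$ lies in this ball, and $0\le W(z|t)\le W(s|t)-|DW(s)-DW(t)|^2/(2M)$.

## 3. An estimate of the energy error

Since $\nabla u$ has no known differentiability, we interpolate a viscous approximation of $u$. For $0<\varepsilon\le1$, let $u_\varepsilon$ minimise $E(v)+\frac\varepsilon2\|\nabla v\|^2$ in $u_D+W^{1,p}_0(\Omega)$, and put $\sigma_\varepsilon:=DW(\nabla u_\varepsilon)+\varepsilon\nabla u_\varepsilon$.

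The next proof uses the classical barrier and translation method and a boundary identity of the kind found in [G, Chap. 3]. Interior differentiability of the stress is due to [CM].

**Proposition 1.** *We have $\|u_\varepsilon\|_{W^{1,\infty}(\Omega)}+\varepsilon^{1/2}\|D^2u_\varepsilon\|+\|\nabla\sigma_\varepsilon\|\lesssim1$.*

*Proof.* Let $\omega\Subset\Omega$ be a smooth convex domain. Mollify $W$, $u_D$ and $b$ with a radius smaller than $\min(1,\operatorname{dist}(\omega,\partial\Omega))$, obtaining $\tilde W$, $\varphi$ and $\beta$. Put $V(s):=\tilde W(s)+\frac\varepsilon2|s|^2$. Let $v\in\varphi+W_0^{1,p}(\omega)$ solve

$$
\operatorname{div}DV(\nabla v)=\beta(x,v), \tag{3.1}
$$

and extend $v$ by $\varphi$. The constants below do not depend on $\varepsilon$, $\omega$ or the mollification. Equation (3.1) has a comparison principle, obtained by testing with the positive part of a difference.

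*Step 1: Lipschitz bound.* By (1.2) there is $R_0\ge1$ such that

$$
D^2V(\nabla\varphi(x)+te)\,e\cdot e\gtrsim|t|^{p-2}\qquad\text{for } |e|=1,\ |t|\ge R_0 .
$$

Indeed, the direction of any $s$ within a bounded distance of $te$ tends to $\pm e$ as $|t|\to\infty$.

Let $e$ be the inner normal at $x_0\in\partial\omega$, and put $\ell(x):=e\cdot(x-x_0)$. By convexity, $0\le\ell\le\operatorname{diam}\Omega$ in $\omega$. Define

$$
\chi(t):=(R_0+M\operatorname{diam}\Omega)\,t-Mt^2/2,\qquad \psi:=\varphi+\chi(\ell).
$$

Then $\chi(\ell)\ge0$ and $\chi'(\ell)\ge R_0$. With $A:=D^2V(\nabla\psi)$ we get

$$
-\operatorname{div}DV(\nabla\psi)+\beta(x,\psi)=M\,Ae\cdot e-A:D^2\varphi+\beta(x,\psi)\ge(cM-C)\chi'(\ell)^{p-2}-C\ge0
$$

for a fixed large $M$. Likewise $\varphi-\chi(\ell)$ is a subsolution. Since $x_0$ is arbitrary, $|v-\varphi|\lesssim\operatorname{dist}(\cdot,\partial\omega)$.

It follows that $|v(x+z)-v(x)|\lesssim|z|$ for a.a. $x\notin\omega\cap(\omega-z)$. By (1.3), $v(\cdot+z)+L|z|$ is a supersolution in $\omega\cap(\omega-z)$ for a fixed large $L$. Comparison gives $\|v\|_{W^{1,\infty}}\lesssim1$. Thus (3.1) is uniformly elliptic along $v$, and $v\in C^\infty(\bar\omega)$ by classical regularity theory [LU, Chap. 4].

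*Step 2: second derivatives.* Put $\Sigma:=DV(\nabla v)$ and $f:=\operatorname{div}\Sigma=\beta(\cdot,v)$. Then $|f|+|\nabla f|\lesssim1$. Since $\varepsilon\,\mathrm{Id}\le D^2V(\nabla v)\le C\,\mathrm{Id}$,

$$
J:=\sum_i\int_\omega\partial_i\Sigma\cdot\nabla\partial_iv\,dx\ \gtrsim\ \int_\omega\varepsilon|D^2v|^2+|\nabla\Sigma|^2\,dx .
$$

On $\Gamma:=\partial\omega$, with outer normal $\mathbf n$, we have $\nabla(v-\varphi)=q\,\mathbf n$ with $|q|\lesssim1$. We also have $\partial_{\mathbf n}\Sigma\cdot\mathbf n=f-\operatorname{div}_\Gamma\Sigma$, where $\operatorname{div}_\Gamma$ is the tangential divergence. Integration by parts gives

$$
J=\sum_i\int_\omega\partial_i\Sigma\cdot\nabla\partial_i\varphi\,dx-\int_\omega\nabla f\cdot\nabla(v-\varphi)\,dx+\int_\Gamma q\,(f-\operatorname{div}_\Gamma\Sigma)\,dS. \tag{3.2}
$$

To treat the last term, define on $\Gamma$ the bounded field

$$
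Y:=q\Sigma-\int_0^qDV(\nabla\varphi+t\mathbf n)\,dt .
$$

Since $\Sigma=DV(\nabla\varphi+q\mathbf n)$ on $\Gamma$, the derivatives of $q$ cancel in every tangential derivative $\partial$ of $Y$:

$$
\partial Y=q\,\partial\Sigma-\int_0^qD^2V(\nabla\varphi+t\mathbf n)(\partial\nabla\varphi+t\,\partial\mathbf n)\,dt .
$$

Let $H$ be the sum of the principal curvatures, which are non-negative. Then $|q\operatorname{div}_\Gamma\Sigma-\operatorname{div}_\Gamma Y|\lesssim1+H$ and $\int_\Gamma\operatorname{div}_\Gamma Y\,dS=\int_\Gamma H\,Y\cdot\mathbf n\,dS$.

So the boundary term in (3.2) is at most $C\int_\Gamma(1+H)\,dS$. This is bounded, because surface area and total mean curvature of convex bodies are monotone under inclusion. Hence $J\lesssim J^{1/2}+1$, that is, $J\lesssim1$.

*Step 3: the limit.* Keep $\varepsilon$ fixed and let $\omega$ exhaust $\Omega$. A subsequence of the functions $v$ converges uniformly, weakly in $H^2_{\rm loc}(\Omega)$ and strongly in $H^1_{\rm loc}(\Omega)$. The limit is Lipschitz, has trace $u_D$ and satisfies the Euler–Lagrange equation of $u_\varepsilon$, so it equals $u_\varepsilon$. The bounds pass to the limit by lower semicontinuity. $\square$

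**Proposition 2.** *We have $u\in W^{1,\infty}(\Omega)$, $\sigma\in H^1(\Omega;\mathbb R^n)$ and $\mathcal E(u_h)=o(h)$.*

*Proof.* Minimality of $u_\varepsilon$ gives

$$
0\le\mathcal E(u_\varepsilon)\le\tfrac\varepsilon2\big(\|\nabla u\|^2-\|\nabla u_\varepsilon\|^2\big).
$$

So $u_\varepsilon\to u$ in $L^2$ and $\|\nabla u_\varepsilon\|\le\|\nabla u\|$. Therefore $u_\varepsilon\to u$ strongly in $H^1$, and $\mathcal E(u_\varepsilon)=o(\varepsilon)$. The regularity of $u$ and $\sigma$ now follows from Proposition 1.

Let $\Pi_h$ be the Scott–Zhang operator preserving zero boundary values [SZ], and put $v_h:=I_hu_D+\Pi_h(u_\varepsilon-u_D)\in U_h^D$. By Proposition 1,

$$
\|v_h\|_{W^{1,\infty}}\lesssim1,\qquad \|v_h-u_\varepsilon\|_{H^1}\lesssim h\varepsilon^{-1/2}.
$$

For $s,s',t$ in a bounded set, (2.3) yields

$$
W(s|t)=W(s'|t)+W(s|s')+(DW(s')-DW(t))\cdot(s-s')\lesssim W(s'|t)+|s-s'|^2 .
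$$

Hence $\mathcal E(u_h)\le\mathcal E(v_h)\lesssim\mathcal E(u_\varepsilon)+h^2/\varepsilon$. The choice $\varepsilon=Nh$ gives $\limsup_{h\to0}\mathcal E(u_h)/h\le C/N$ for every $N$. $\square$

From now on, fix $R\ge1+\|\nabla u\|_{L^\infty}$ so large that $W(s|\nabla u(x))\gtrsim|s|^p$ for $|s|>R$. Define

$$
\rho(v):=\begin{cases}|DW(\nabla v)-\sigma|&\text{where }|\nabla v|\le R,\\ |\nabla v|^{p/2}&\text{elsewhere.}\end{cases}
$$

By (2.3),

$$
\|v-u\|^2+\|\rho(v)\|^2\lesssim\mathcal E(v). \tag{3.3}
$$

In particular, $\|u_h-u\|+\|\sigma_h-\sigma\|_{L^{p'}}=o(h^{1/2})$, where $p'=p/(p-1)$. Moreover, $|\nabla v_h|^p$ is equi-integrable whenever $\mathcal E(v_h)\to0$.

## 4. Triangulations in general position

*Sides* and *ridges* are the subsimplices of dimension $n-1$ and $n-2$. A side $S$ has a unit normal $\mathbf n_S$, and it is called *inner* if $\operatorname{dist}(S,\partial\Omega)>2h$.

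The family $\{\mathcal T_h\}$ is in *general position* if there is $\kappa>0$, independent of $h$, such that

$$
|\sin\angle(\mathbf n_S,\mathbf n_{S'})|\ge\kappa
$$

whenever $S$ is inner and $S'\ne S$ shares a ridge with $S$.

Let $[\cdot]_S$ denote the jump across $S$. A unit vector $\tau$ is a *rigid direction* if, for some $k$ independent of $h$,

$$
|[\nabla v]_S|\le k\sum_{S'\cap S\ne\emptyset}|\tau\cdot[\nabla v]_{S'}|\qquad\text{for all } v\in U_h\text{ and all inner } S. \tag{4.1}
$$

Thus the jumps of one directional derivative control those of the whole gradient.

**Lemma 1.**

(i) *If $|\tau\cdot\mathbf n_S|$ is bounded away from zero on inner sides, uniformly in $h$, then $\tau$ is rigid.*

(ii) *For a family in general position, every direction is rigid.*

(iii) *For every small $\theta>0$, any quasi-uniform family can be brought into general position by moving each interior node by at most $\theta h$.*

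*Proof.* Since $v$ is continuous, $[\nabla v]_S$ is parallel to $\mathbf n_S$. Hence

$$
|\tau\cdot[\nabla v]_S|=|\tau\cdot\mathbf n_S|\,|[\nabla v]_S|, \tag{4.2}
$$

which proves (i).

For (ii), let $\kappa_1\in(0,1/2)$ be chosen below. By (4.2), we need only consider an inner side with $|\tau\cdot\mathbf n_S|<\kappa_1$. The unit conormals of the ridges of $S$ span the tangent space of $S$, uniformly by shape regularity. So one ridge has a conormal $\mathbf m$ with $|\tau\cdot\mathbf m|\ge c$.

Every other side $S'$ containing this ridge has $\mathbf n_{S'}=\cos\vartheta\,\mathbf n_S+\sin\vartheta\,\mathbf m$ with $|\sin\vartheta|\ge\kappa$. Thus $|\tau\cdot\mathbf n_{S'}|\ge c\kappa-\kappa_1\ge\kappa_1$ if $\kappa_1$ is small. The suitably oriented jumps around the ridge sum to zero, so (4.2) gives (4.1) with $k=1/\kappa_1$.

For (iii), move the interior nodes one after another. Place each within $\theta h$ of its old position, at distance at least $\theta'h$ from every affine subspace spanned by at most $n$ already placed interior nodes within distance $3h$. There are boundedly many such subspaces, and each excludes a fraction at most $C\theta'/\theta$ of the available ball. So this is possible for a fixed small $\theta'$. Quasi-uniformity is retained if $\theta$ is small.

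If $S$ is inner and $S'$ shares a ridge with it, the $n+1$ vertices of $S\cup S'$ now span a simplex of volume at least $(\theta'h)^n/n!$. This volume is at most $Ch^n|\sin\angle(\mathbf n_S,\mathbf n_{S'})|$. $\square$

## 5. Maximisers of the Hamiltonian

To use (4.1), we need one component of the gradient that is controlled by the stress. We call $\lambda\in\mathbb R^n$ *calm in the direction* $\tau$, where $|\tau|=1$, if there are $m\in\mathbb R$ and $C$ such that

$$
|\tau\cdot s-m|\le C|\lambda'-\lambda|\qquad\text{for all }\lambda'\text{ near }\lambda\text{ and all } s\in\operatorname{Argmax}\mathcal H_{\lambda'}. \tag{5.1}
$$

The inequality then holds for all $s\in K(\lambda')$. We call $\lambda$ *calm* if it is calm in some direction.

The *exceptional set* $Z$ consists of those $s\in\mathbb R^n$ for which, with $\lambda=DW(s)$, none of the following holds:

(a) $s$ is an extreme point of $K(\lambda)$;

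(b) $\lambda$ is calm;

(c) $s$ is an interior point of $K(\lambda)$ in $\mathbb R^n$.

We say that $F$ has *non-degenerate phases* if, whenever $\mathcal H_\lambda$ has more than one maximiser, it has finitely many, and $F$ is $C^2$ with positive definite Hessian near each of them.

**Proposition 3.**

(i) *If $F$ has non-degenerate phases and $K(\lambda)$ is not a point, then $\lambda$ is calm in every direction orthogonal to $K(\lambda)$. Consequently $DW(Z)$ is countable.*

(ii) *If $F$ is semialgebraic, then $DW(Z)$ is finite.*

(iii) *For $F_1$, every $s$ satisfies* (a) *or has $DW(s)$ calm in all directions $\tau\perp a$. For $F_2$, every $s$ satisfies* (a) *or* (c). *In both cases $Z=\emptyset$.*

(iv) *For each $\lambda$, we have $u=g$ and $\nabla u=\nabla g$ a.e. on $\{\sigma=\lambda\}$. If $DW(Z)$ is countable, then $|Z|=0$ and $\nabla u=\nabla g$ a.e. on $\{\nabla u\in Z\}$.*

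*Proof.* (i) By coercivity, every maximiser $s$ of $\mathcal H_{\lambda'}$ is close to some maximiser $s_j$ of $\mathcal H_\lambda$ if $\lambda'$ is close to $\lambda$. Since $DF(s)=\lambda'$ and $DF(s_j)=\lambda$, the inverse function theorem gives $|s-s_j|\le C|\lambda'-\lambda|$. This proves (5.1) for $\tau$ orthogonal to $K(\lambda)$.

Hence every $\lambda\in DW(Z)$ has a face with interior points. Distinct faces are disjoint, so there are only countably many such $\lambda$.

(ii) The function $F^*$ is semialgebraic and locally Lipschitz. We use [BHS, Theorem 1], which rests on Verdier stratifications. It provides a finite partition of $\mathbb R^n$ into semialgebraic $C^2$ manifolds, on each of which $F^*$ is $C^2$, with the following property. If $\lambda$ lies in the manifold $X$ and $P_\lambda$ is the orthogonal projection onto $T_\lambda X$, then

$$
|P_\lambda s-\nabla_XF^*(\lambda)|\le C|\lambda'-\lambda|
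$$

for all $\lambda'\notin X$ near $\lambda$ and all $s\in\partial F^*(\lambda')$.

For $\lambda'\in X$ we have $P_{\lambda'}s=\nabla_XF^*(\lambda')$, so the same inequality holds by smoothness. Thus $\lambda$ is calm in every direction tangent to $X$. Only the finitely many points in zero-dimensional manifolds can fail to be calm.

(iii) Take $a=e_1$ and write $s=(s_1,s')$. The faces of $F_1$ that are not points are the segments $\{s_1^2\le1-|s'|^2\}$ with $s'$ fixed and $|s'|<1$. The maximisers are their endpoints. There $D^2F_1(s)=8s\otimes s+8(\mathrm{Id}-a\otimes a)$ is positive definite because $s_1\ne0$, so (i) applies. The only face of $F_2$ that is not a point is the unit ball.

(iv) Since $\sigma\in H^1$, we have $\nabla\sigma=0$ a.e. on $\{\sigma=\lambda\}$. By (2.1), $b(\cdot,u)=0$ there, so $u=g$ and $\nabla u=\nabla g$ a.e. on this set. If $DW(Z)$ is countable, then $Z$ lies in the boundaries of countably many convex sets, and $\{\nabla u\in Z\}$ lies in countably many level sets of $\sigma$. $\square$

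## 6. Strong convergence

We treat the cases (a), (b) and (c) in turn. The first is classical, cf. [V].

**Lemma 2.** *If $\mathcal E(v_h)\to0$, then $\nabla v_h\to\nabla u$ in measure on the set where $\nabla u$ is an extreme point of $K(\sigma)$.*

*Proof.* By (3.3), $\nabla v_h\rightharpoonup\nabla u$. Any Young measure $\mu$ generated by a subsequence of $\nabla v_h$ therefore has mean $\nabla u$. It also satisfies $\int W(s|\nabla u(x))\,\mu_x(ds)=0$ a.e., so $\mu_x$ is supported in $K(\sigma(x))$ by (2.3). If its mean is an extreme point, $\mu_x$ is a Dirac measure. $\square$

**Proposition 4.** *Let $v_h\in U_h$ satisfy $\mathcal E(v_h)=o(h)$. Then $\nabla v_h\to\nabla u$ in measure on the set of those $x$ for which $\sigma(x)$ is calm in some rigid direction.*

*Proof.* For $k\in\mathbb N$, let $M_k$ be the set of all $\lambda$ for which there are a unit vector $\tau$ satisfying (4.1) with this $k$, and a number $m$, such that

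$$
|\tau\cdot s-m|\le k|DW(s)-\lambda|\qquad\text{for all }|s|\le R. \tag{6.1}
$$

Each $M_k$ is closed, and every $\lambda$ that is calm in a rigid direction belongs to some $M_k$.

Fix $k$ with $M_k\ne\emptyset$, and put $d:=\operatorname{dist}(\sigma,M_k)\in H^1(\Omega)$. Let $X$ be a compact subset of $\{x\in\Omega;\ d(x)=0\}$. It suffices to prove that $\nabla v_h\to\nabla u$ in $L^2(X)$. Constants may now depend on $k$. All points below lie within $2h^{1/2}$ of $X$, and $h$ is so small that the nearby sides are inner.

*Step 1: differences at the scale $h$.* Put $w_h:=\rho(v_h)+d+h|\nabla\sigma|$. Given $x$, let $\bar\sigma$ be the mean of $\sigma$ over $B:=B(x,3h)$. Let $\lambda\in M_k$ be nearest to $\bar\sigma$, with associated $\tau$ and $m$. Then $|\sigma-\lambda|\le d+2|\sigma-\bar\sigma|$ in $B$.

Where $|\nabla v_h|\le R$, apply (6.1) to $s=\nabla v_h$. Elsewhere, apply it to $s=\nabla u$ and use $|\nabla v_h-\nabla u|\le2\rho(v_h)$. In both cases,

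$$
|\tau\cdot\nabla v_h-m|\lesssim\rho(v_h)+|\sigma-\lambda|.
$$

Poincaré's inequality gives $\|\tau\cdot\nabla v_h-m\|_{L^2(B)}\lesssim\|w_h\|_{L^2(B)}$.

Any two elements meeting $B(x,h)$ are connected across boundedly many sides that meet $B(x,h)$. The elements that enter (4.1) for these sides lie in $B$ and have volume at least $ch^n$. Hence, for $|z|<h$ and a.a. $x$,

$$
|\nabla v_h(x+z)-\nabla v_h(x)|^2\lesssim h^{-n}\int_{B(x,3h)}w_h^2\,dy. \tag{6.2}
$$

*Step 2: differences at the scale $r:=h^{1/2}$.* Split a translation by $|z|\le r$ into at most $2/r$ steps of length less than $h$. By (6.2) and Fubini's theorem,

$$
\sup_{|z|\le r}\|\nabla v_h(\cdot+z)-\nabla v_h\|_{L^2(X)}\lesssim r^{-1}\sup_{|y|\le2r}\|w_h(\cdot+y)\|_{L^2(X)}. \tag{6.3}
$$

By (3.3) and Proposition 2, $\|\rho(v_h)\|+h\|\nabla\sigma\|=o(r)$. Both $d$ and $\nabla d$ vanish a.e. on $X$, and translations are continuous in $L^2$. Therefore, uniformly for $|y|\le2r$,

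$$
\|d(\cdot+y)\|_{L^2(X)}\le|y|\int_0^1\|\nabla d(\cdot+ty)\|_{L^2(X)}\,dt=o(r).
$$

So the right-hand side of (6.3) tends to zero.

*Step 3: conclusion.* With a standard mollifier $\phi_r$ of radius $r$, write

$$
\nabla v_h-\nabla u=(\nabla v_h-\phi_r*\nabla v_h)+(\nabla\phi_r)*(v_h-u)+(\phi_r*\nabla u-\nabla u).
$$

The first term tends to zero in $L^2(X)$ by Step 2. The second has norm at most $Cr^{-1}\|v_h-u\|=o(1)$ by (3.3). The third tends to zero as well. $\square$

In a face of full dimension the stress controls no component of the gradient. We show instead that errors from the rest of the domain hardly enter the corresponding region, by an iteration in the manner of De Giorgi.

**Proposition 5.** *On every quasi-uniform family, $\nabla u_h\to\nabla u$ in measure on the set where $\nabla u$ is an interior point of $K(\sigma)$.*

*Proof.* Only countably many faces have interior points, so we fix one, $K=K(\lambda)$. Subtracting an affine function from $W$ changes neither $u$ nor $u_h$. We may thus assume that $\lambda=0$, $W\ge0$, and $W=0$ on $K$.

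*Step 1: the exact solution.* By Proposition 3(iv), at almost every point $x_0$ with $\nabla u(x_0)\in\operatorname{int}K$, the function $u-g$ is differentiable and vanishes together with its gradient. Fix such a point and write $B_t:=B(x_0,t)$. There are $\theta,r>0$ such that $B_{4r}\Subset\Omega$ and

$$
B(\nabla g(x),2\theta)\subset K,\qquad |u(x)-g(x)|\le\theta r\qquad\text{for } x\in B_{4r}.
$$

The functions $g\pm\theta(|x-x_0|-3r)_+$ have zero stress. They are therefore a supersolution and a subsolution of (2.1), and they enclose $u$ on $\partial B_{4r}$. By comparison, $u=g$ and $\sigma=0$ in $B_{3r}$.

*Step 2: a local energy inequality.* Put $e:=u_h-I_hg$ and $y:=\sigma_h\cdot\nabla e$. For small $h$, we have $B(\nabla I_hg,\theta)\subset K$ in $B_{3r}$. Monotonicity of $DW$ then gives $y\ge\theta|\sigma_h|$, and convexity gives $y\ge W(\nabla u_h)$. With the growth conditions we obtain

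$$
|\nabla e|^p\lesssim1+y,\qquad|\sigma_h|+|\sigma_h|^{p'}\lesssim y\qquad\text{in }B_{3r}. \tag{6.4}
$$

For the last inequality, note that $|\sigma_h|^{p'}\le|\sigma_h|$ if $|\sigma_h|\le1$. Otherwise $y\ge\theta$ and $|\sigma_h|^{p'}\lesssim1+y$.

Define $J(t):=\int_{B_t}(y+e^2)\,dx$. By Hölder's inequality and the estimates following (3.3),

$$
J(3r)\lesssim h^{1/2}. \tag{6.5}
$$

Fix $r\le t<t'\le3r$. Choose $\zeta\in C_c^\infty(B_{t'})$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_t$, and let $\zeta_h$ be its element-wise maximum. For small $h$, the elements meeting the support of $\zeta$ lie in $B_{t'}$. On each such element $T$, the function $v:=I_h(\zeta e)$ satisfies

$$
|\nabla v-\zeta_h\nabla e|+h^{-1}|v-\zeta_he|\lesssim\|e\|_{L^\infty(T)}\lesssim|T|^{-1}\int_T|e|\,dx .
$$

Furthermore $b(x,u_h)=\beta(x)(e+I_hg-g)$ with $c\le\beta\le C$, and $\|I_hg-g\|_{L^\infty}=o(h)$ because $g\in C^1(\bar\Omega)$.

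Insert $v$ into the discrete equation $\int_\Omega\sigma_h\cdot\nabla v+b(x,u_h)v\,dx=0$. Since $\sigma_h$ is element-wise constant,

$$
\int_\Omega\zeta_h(y+e^2)\,dx\lesssim\int_{B_{t'}}|\sigma_h||e|+he^2+o(h)(\zeta_h+h)|e|\,dx .
$$

Young's inequality yields

$$
J(t)\lesssim\int_{B_{t'}}|\sigma_h||e|\,dx+hJ(t')+o(h^2). \tag{6.6}
$$

*Step 3: the iteration.* Write $J:=J(t')$, which we may assume positive, and put $\alpha:=1/(3n)$. In this step, norms are taken over $B_{t'}$.

The function $w:=(|e|-J^\alpha)_+$ is non-zero on a subset of $B_{t'}$ of measure at most $J^{1-2\alpha}$, which tends to zero. By (6.4), $\|\nabla w\|_{L^p}^p\lesssim J^{1-2\alpha}$. The Sobolev–Poincaré inequality with exponent $np/(n+p)\ge1$ and Hölder's inequality give

$$
\|w\|_{L^p}\lesssim J^{(1-2\alpha)(1/n+1/p)}.
$$

Using (6.4) again, and $1/n+1/p\le1$, we get

$$
\int_{B_{t'}}|\sigma_h||e|\,dx\le J^\alpha\|\sigma_h\|_{L^1}+\|\sigma_h\|_{L^{p'}}\|w\|_{L^p}\lesssim J^{1+\alpha}+J^{1+1/n-2\alpha}=2J^{1+\alpha}.
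$$

So (6.6) becomes

$$
J(t)\lesssim J(t')^{1+\alpha}+hJ(t')+o(h^2).
$$

If $J(t')\lesssim h^\gamma+o(h^2)$ with $\gamma\ge1/2$, it follows that $J(t)\lesssim h^{\gamma+\alpha/2}+o(h^2)$. Starting from (6.5), a fixed finite number of radii between $3r$ and $r$ leads to $J(r)=o(h^2)$.

The inverse estimate now gives $\nabla e\to0$ in $L^2(B_{r/2})$, and $\nabla I_hg\to\nabla g=\nabla u$ there. Countably many such balls cover the set in question up to a null set. $\square$

Let $\operatorname{dist}_p$ denote the $p$-Wasserstein distance from a probability measure to a set of probability measures.

**Theorem 1.** *Let the assumptions of Sect. 1 hold, and let the triangulations be quasi-uniform and in general position. Put $\Omega_0:=\{x\in\Omega;\ \nabla u(x)\notin Z\}$. Then any solutions $(u_h,\nu^h)$ of $(\mathrm{RP}_h)$ satisfy*

$$
\lim_{h\to0}\int_{\Omega_0}|\nabla u_h-\nabla u|^p+\operatorname{dist}_p\big(\nu^h_x,\mathcal Y(\nabla u(x))\big)^p\,dx=0. \tag{6.7}
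$$

*If $F$ also satisfies (2.2), the same holds for any solutions of $(\mathrm{RP}_{h,\delta})$ with $\delta=o(h)$.*

*Proof.* By Lemma 1(ii), every direction is rigid. Proposition 2, Lemma 2 and Propositions 4 and 5 then give $\nabla u_h\to\nabla u$ in measure on $\Omega_0$. Equi-integrability gives convergence in $L^p(\Omega_0)$.

Next let $(v_h,\mu^h)$ solve $(\mathrm{RP}_{h,\delta})$. As in [CR, Sect. 3], distribute the mass of $\nu^h_x$ at each $s$ among the vertices of a lattice cube containing $s$, with multilinear weights. This preserves the mean. By (2.2), it raises the energy at $s$ by at most $C\delta^2(1+|s|)^{p-2}$. The integrated $p$-th moments of $\nu^h$ are bounded by (1.1). Using also the uniform convexity of $G$, we obtain

$$
E(u_h)+c\|v_h-u_h\|^2\le E(v_h)\le\bar\Phi(v_h,\mu^h)\le E(u_h)+C\delta^2. \tag{6.8}
$$

Hence $\mathcal E(v_h)\le\mathcal E(u_h)+C\delta^2$, and the inverse estimate gives $\|\nabla(v_h-u_h)\|\lesssim\delta/h\to0$. So $\nabla v_h\to\nabla u$ in $L^p(\Omega_0)$ as well.

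It remains to treat the measures. Let $(v_h,\mu^h)$ now solve either discrete problem, and consider the defect in the maximum principle,

$$
f_h(x):=\int_{\mathbb R^n}\big(\max\mathcal H_{\sigma(x)}-\mathcal H_{\sigma(x)}(s)\big)\,\mu_x^h(ds)\ge0 .
$$

It satisfies

$$
\int_\Omega f_h\,dx\le\mathcal E(v_h)+\bar\Phi(v_h,\mu^h)-E(v_h)\to0 .
$$

Since $\sigma$ is bounded, (1.1) gives a radius $R'$ with

$$
\int_{|s|>R'}|s|^p\,\mu^h_x(ds)\lesssim f_h(x). \tag{6.9}
$$

Every subsequence has a further subsequence along which $f_h(x)\to0$ and $\nabla v_h(x)\to\nabla u(x)$ for a.a. $x\in\Omega_0$. At such $x$, the measures $\mu_x^h$ are relatively compact in the $p$-Wasserstein metric by (6.9). Every limit has mean $\nabla u(x)$ and is supported in $\operatorname{Argmax}\mathcal H_{\sigma(x)}$, so it belongs to $\mathcal Y(\nabla u(x))$.

Thus the second integrand in (6.7) tends to zero a.e. in $\Omega_0$. It is bounded by $C(1+f_h)$, and Vitali's theorem completes the proof. $\square$

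**Corollary 1.** *Under the assumptions of Sect. 1, and for quasi-uniform triangulations, the conclusions of Theorem 1 hold with $\Omega$ in place of $\Omega_0$ in each of the following cases.*

(i) *$F=F_1$, and the family is in general position or satisfies the condition of Lemma 1(i) for some $\tau\perp a$. Here the limit Young measure is unique, and $\delta=o(h^{1/2})$ suffices.*

(ii) *$F=F_2$, with no further condition on the family.*

(iii) *$F$ is semialgebraic or has non-degenerate phases, the family is in general position, and $|\{\nabla g\in Z\}|=0$.*

*For $F$ as in* (iii), *the last condition holds if $g\in C^2$ and $\det D^2g\ne0$ a.e. For arbitrary $G$, it holds after replacing $G(x,u)$ by $G(x,u-\xi\cdot x)$, for almost every $\xi\in\mathbb R^n$.*

*Proof.* In case (i), Proposition 3(iii) shows that Lemma 2 and Proposition 4 cover all of $\Omega$. They need only $\mathcal E(v_h)=o(h)$, which follows from (6.8) if $\delta=o(h^{1/2})$. Each Hamiltonian has at most two maximisers, so the Young measure is unique.

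In case (ii), Lemma 2 and Proposition 5 cover all of $\Omega$. In both cases the rest of the proof of Theorem 1 is unchanged.

In case (iii), Proposition 3 gives $|\Omega\setminus\Omega_0|=0$ and $|Z|=0$. The last two assertions follow from $|Z|=0$, by the inverse function theorem and by Fubini's theorem, respectively. The replacement of $G$ turns $\nabla g$ into $\nabla g+\xi$. $\square$

*Remark 1.* Theorem 1 gives no rate. We do not know whether the exceptional set can be omitted. Graded meshes, non-convex domains and $x$-dependent $F$ are not covered.

## 7. A counterexample

Let $\Omega=(0,1)^2$, $F=F_1$ with $a=(1,0)$, and $G(x,u)=(u-g(x))^2$. On $\bar\Omega$ take

$$
g(x):=x_2^3/6-4x_2,\qquad u_D(x):=x_2^3/6 .
$$

The function $u=u_D$ has $|\nabla u|\le1/2$ and stress $\sigma=(0,4x_2^2)$, and it satisfies (2.1). So the unique solution of (RP) consists of $u$ and

$$
\nu_x=\tfrac12\delta_{s_+(x)}+\tfrac12\delta_{s_-(x)},\qquad s_\pm(x)=\Big(\pm\sqrt{1-x_2^4/4},\ x_2^2/2\Big).
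$$

In this section $h=1/N$ denotes the side length of the squares $[ih,(i+1)h]\times[jh,(j+1)h]$. The *chevron mesh* cuts each square along its rising diagonal if $i$ is even, and along its falling diagonal if $i$ is odd.

**Theorem 2.** *For this problem on the chevron meshes,*

$$
\liminf_{h\to0}\int_\Omega\operatorname{dist}_1(\nu^h_x,\{\nu_x\})\,dx\ \ge\ \liminf_{h\to0}\|\nabla u_h-\nabla u\|_{L^1(\Omega)}>0 .
$$

*The same holds for the solutions of $(\mathrm{RP}_{h,\delta})$ with $\delta=o(h)$.*

*Proof.* The first inequality holds because the Wasserstein distance dominates the distance of the means.

Put $Q(w):=4\|\partial_2w\|^2+\|w\|^2$. Then

$$
\mathcal E(v)=Q(v-u)+\int_\Omega(|\nabla v|^2-1)_+^2\,dx. \tag{7.1}
$$

The interpolation error $r:=I_hu-u$ depends only on $x_2$, and $|r|\lesssim h^2$. In row $j$, with $y_j:=(j+\frac12)h$ and $t:=x_2-y_j$, we have

$$
\partial_2r=h^2/24-t^2/2-y_jt .
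$$

The integral of $\partial_2r$ is therefore $-y_jh^3/12$ over the upper triangle of a square, and $y_jh^3/12$ over the lower one.

Let $e\in U_h$ vanish on $\partial\Omega$, with nodal values $e_{ij}$, and put $d_{ij}:=(e_{i+1,j}-e_{ij})/h$. Let $\chi:=(-1)^i$ on column $i$. The upper triangle contains the left edge of its square if $i$ is even, and the right edge if $i$ is odd. Summation by parts in $j$ gives

$$
\int_\Omega\partial_2r\,\partial_2e\,dx=\frac{h^3}{12}\sum_{i,j}(-1)^iy_j(d_{i,j+1}-d_{ij})=-\frac{h^4}{12}\sum_{i,j}(-1)^id_{ij}=-\frac{h^2}{12}\int_\Omega\chi\,\partial_1e\,dx .
$$

Consequently,

$$
Q(r+e)=Q(r)-\frac23h^2\int_\Omega\chi\,\partial_1e\,dx+2\int_\Omega re\,dx+Q(e). \tag{7.2}
$$

Choose $\psi\in C_c^\infty(\Omega)$ with integral one, and take $e_{ij}:=-\frac12(-1)^i\theta h\,\psi(ih,jh)$. Then $\chi\,\partial_1e=\theta\psi+O(h)$ and $|e|+|\partial_2e|\le C\theta h$. For a fixed small $\theta>0$ we have $|\nabla(I_hu+e)|\le1$. So (7.1) and (7.2) give, for small $h$,

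$$
\mathcal E(u_h)\le\mathcal E(I_hu+e)\le Q(r)-\tfrac23\theta h^2+C\theta^2h^2+Ch^3\le Q(r)-\tfrac13\theta h^2 .
$$

Now apply (7.1) and (7.2) to $e:=u_h-I_hu$. Since $\partial_1e=\partial_1u_h$ and $2\int_\Omega re\,dx+Q(e)\ge-\|r\|^2$, we get

$$
\mathcal E(u_h)\ge Q(r)-\frac23h^2\int_\Omega\chi\,\partial_1u_h\,dx-Ch^4 .
$$

The two bounds imply $\liminf_{h\to0}\int_\Omega\chi\,\partial_1u_h\,dx\ge\theta/2$, whereas $\partial_1u=0$. The assertion for $(\mathrm{RP}_{h,\delta})$ follows from (6.8) and the inverse estimate. $\square$

*Remark 2.* In this example $\mathcal E(u_h)\le Q(r)\lesssim h^2$. The displacement and the stress therefore converge with order one and give no warning that the Young measure is wrong. Moving the nodes by an arbitrarily small fixed fraction of $h$, as in Lemma 1(iii), restores strong convergence by Corollary 1(i).

## References

- [BS] Babuška, I., Suri, M. (1992): On locking and robustness in the finite element method. SIAM J. Numer. Anal. **29**, 1261–1293
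- [B] Bartels, S. (2004): Adaptive approximation of Young measure solutions in scalar nonconvex variational problems. SIAM J. Numer. Anal. **42**, 505–529
- [BCPP] Bartels, S., Carstensen, C., Plecháč, P., Prohl, A. (2004): Convergence for stabilisation of degenerately convex minimisation problems. Interfaces Free Bound. **6**, 253–269
- [BHS] Bianchi, P., Hachem, W., Schechtman, S. (2023): Stochastic subgradient descent escapes active strict saddles on weakly convex functions. arXiv:2108.02072
- [BC] Boiger, W., Carstensen, C. (2010): On the strong convergence of gradients in stabilized degenerate convex minimization problems. SIAM J. Numer. Anal. **47**, 4569–4580
- [CD] Carstensen, C., Dolzmann, G. (2015): Convergence of adaptive finite element methods for a nonconvex double-well minimization problem. Math. Comp. **84**, 2111–2135
- [CM] Carstensen, C., Müller, S. (2002): Local stress regularity in scalar nonconvex variational problems. SIAM J. Math. Anal. **34**, 495–509
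- [CP] Carstensen, C., Plecháč, P. (1997): Numerical solution of the scalar double-well problem allowing microstructure. Math. Comp. **66**, 997–1026
- [CR] Carstensen, C., Roubíček, T. (2000): Numerical approximation of Young measures in non-convex variational problems. Numer. Math. **84**, 395–415
- [CT] Carstensen, C., Tran, N.T. (2020): Unstabilized hybrid high-order method for a class of degenerate convex minimization problems. arXiv:2011.15059
- [G] Grisvard, P. (1985): *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston
- [LU] Ladyzhenskaya, O.A., Ural'tseva, N.N. (1968): *Linear and Quasilinear Elliptic Equations*. Academic Press, New York
- [L] Lorent, A. (2001): An optimal scaling law for finite element approximations of a variational problem with non-trivial microstructure. M2AN **35**, 921–934
- [NW] Nicolaides, R.A., Walkington, N.J. (1995): Strong convergence of numerical solutions to degenerate variational problems. Math. Comp. **64**, 117–127
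- [R] Roubíček, T. (1997): *Relaxation in Optimization Theory and Variational Calculus*. W. de Gruyter, Berlin
- [SZ] Scott, L.R., Zhang, S. (1990): Finite element interpolation of nonsmooth functions satisfying boundary conditions. Math. Comp. **54**, 483–493
- [V] Visintin, A. (1984): Strong convergence results related to strict convexity. Comm. Partial Differential Equations **9**, 439–466
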